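# Optimal Communication for Distributed Learning with Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to subpolynomial factors, how many bits a machine must send for distributed regression over a reproducing kernel Hilbert space (RKHS) to reach the minimax rate. The input distribution is unknown, the number of rounds is unlimited, and the output is a clipped element of the RKHS. Let $\zeta\le 1/2$ be the regularity, $\gamma$ the capacity exponent and $d$ the effective dimension. If the data are divided arbitrarily among sufficiently many machines, the answer is $d^{\max\{1,\,2/(1+2\gamma)\}}$. We also find the exact exponent when one machine holds $n$ random examples. For $\gamma<1/2$, the cost drops to $d$ precisely when $n$ reaches the local sample size in the divide-and-conquer theorem of Lin and Cevher, or when that machine could learn alone. For fully random partitions and unrestricted predictors, our bounds show that $2\zeta+\gamma=1$ is a true threshold for communication whenever $\gamma<1/6$.

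## 1 Introduction

In nonparametric regression one predicts an output from an input after seeing $N$ independent examples. For kernel methods, two exponents describe the difficulty of this task: the regularity $\zeta$ of the regression function and the capacity $\gamma$ of the RKHS. The optimal excess risk is $N^{-2\zeta/(2\zeta+\gamma)}$, and an optimal estimator has about $d=N^{\gamma/(2\zeta+\gamma)}$ degrees of freedom (Caponnetto and De Vito, 2007; Steinwart et al., 2009; Jun et al., 2019).

The standard distributed method divides the sample at random, learns on each part and averages the results (Zhang et al., 2015). Lin and Cevher (2018) showed that this preserves the optimal rate, even if the regression function lies outside the RKHS. Their condition is that the local sample size $n$ satisfies

$$
\frac Nn\le N^{\beta},\qquad \beta<\frac{2\zeta+\gamma-1}{2\zeta+\gamma}. \tag{1}
$$

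This forces $2\zeta+\gamma>1$, which they suggested is necessary for distributed learning to reduce costs.

Condition (1) comes from the analysis of one family of algorithms. It leaves open what machines can do when they may interact freely, or when their data are not a random share of the whole. In this paper we ask how many bits any method needs, and how this number depends on the amount of random data a machine holds.

Our upper bound solves a ridge problem on nested sets of random features, so that most iterations exchange very short vectors. Our lower bound rests on an estimate showing that protocols with little communication are almost uncorrelated with a determinant.

The contributions are the following.

- We find the exact communication exponent for all $\zeta\le1/2$, $\gamma$ and $n$, when the data beyond $n$ random examples are divided arbitrarily.
- For $\gamma\ge 1/2$, about $d$ bits per machine suffice for any partition and any number of machines, even if $2\zeta+\gamma\le1$. For $\gamma<1/2$, they suffice exactly up to the boundary of (1).
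- For the random partitions of Lin and Cevher, we prove a lower bound for all protocols and all predictors. It confirms their suggestion, for communication, when $\gamma<1/6$.

Section 2 fixes the setting. Sections 3 and 4 treat arbitrary and random partitions. Section 5 reviews related work and lists what remains open. Sections 6 and 7 contain the proofs.

## 2 Supervised Learning Problems

Let $K$ be a continuous kernel on a compact metric space $X$, with RKHS $H$ and $K_x=K(x,\cdot)$. The examples $(x_i,y_i)_{i\le N}$ are independent draws from an unknown distribution $\rho$, with marginal $\rho_X$ and regression function $f_\rho$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. Let $\mathcal L$ be the integral operator of $K$ on that space. We use the usual assumptions with constants normalized to one.

**Assumption 1.** $K(x,x)\le1$ and $|y|\le1$.

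**Assumption 2.** $\|\mathcal L^{-\zeta}f_\rho\|_\rho\le1$, where $0<\zeta\le1/2$.

**Assumption 3.** $\operatorname{tr}\mathcal L(\mathcal L+u)^{-1}\le u^{-\gamma}$ for all $u>0$, where $0<\gamma\le1$.

We call such $\rho$ *admissible*. Throughout,

$$
\lambda=N^{-1/(2\zeta+\gamma)},\qquad d=\lambda^{-\gamma},
$$

so the optimal rate is $\lambda^{2\zeta}=d/N$. We write $[f]$ for $f$ clipped to $[-1,1]$.

## 3 Distributed Learning with Arbitrary Partitions

We first describe the model and an algorithm, and then state matching bounds.

### 3.1 Protocols and a Multilevel Algorithm

There are $m\le N$ machines. Machine 1 holds the first $n\ge0$ examples and knows which they are. The other examples are assigned by a *partition rule*, which may depend on $\rho$ and on the sample.

The machines share a random string and write bits on a public board. The string and the board determine who writes next, and at the end they determine the output $\hat f$. Local computation and the number of rounds are unrestricted. The *cost* of a protocol is the largest number of bits that any one machine can write.

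With $1/0=\infty$, define

$$
\kappa=1\vee\min\Big\{d^{\frac{2}{1+2\gamma}},\ \frac1{n\lambda},\ \Big(\frac Nn\Big)^{1/\gamma}\Big\},\qquad B_\star=d\,\kappa^{(1/2-\gamma)_+}. \tag{2}
$$

**Algorithm 1.** Fix a number of levels $\ell$ and a large constant $C_0$. For $0\le j\le\ell$, put

$$
\mu_0=2\kappa\lambda\log^4N,\quad R=(\mu_0/\lambda)^{1/\ell},\quad \mu_j=\mu_0R^{-j},\quad p_j=\lceil C_0\mu_j^{-\gamma}\rceil .
$$

1. Take a finite-rank orthogonal projection $\Pi$ of $H$ with $\|K_x-\Pi K_x\|_H^2\le\lambda$ on $X$. One exists by compactness. Draw shared independent standard Gaussian elements $\xi_{j,i}$ of its range. Set $\varphi_j=(p_j\mu_j)^{-1/2}(\xi_{j,1},\dots,\xi_{j,p_j})$ and $\varphi=(\varphi_0,\dots,\varphi_\ell)$.
2. If $\kappa=d^{2/(1+2\gamma)}$ (*case a*), set all weights $\omega_i=1$. Otherwise (*case b*), obtain them from Lemma 2.
3. By the recursion of Lemma 3, compute an approximation $\hat w$ to
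$$
w=\arg\min_v\ \frac1N\sum_i\omega_i\big(v^\top\varphi(x_i)-y_i\big)^2+\|v\|^2 .
$$
4. Output $\hat f=[\hat w^\top\varphi]$.

### 3.2 Generalization Properties and Optimal Communication

We begin with the case of no capacity assumption.

**Corollary 1.** *Suppose that Assumption 1 holds and $\|f_\rho\|_H\le1$. For every $\eta>0$, every $m$ and every partition rule, expected excess risk $O(N^{-1/2}\log^4N)$ is attainable at cost $O(N^{1/2+\eta})$.*

This is the case $\zeta=1/2$, $\gamma=1$ of our main result.

**Theorem 1.** *There is an absolute constant $m_0$ such that the following holds. For all $\zeta,\gamma$ as above and $\eta>0$, there are $C,\eta'>0$ such that for all large $N$ and all $0\le n\le N$:*

1. *For every kernel, every $m$, every admissible $\rho$ and every partition rule, Algorithm 1 with a suitable $\ell$ has cost at most $B_\star N^\eta$ and satisfies*
$$
\mathbb E\|\hat f-f_\rho\|_\rho^2\le C\,N^{-\frac{2\zeta}{2\zeta+\gamma}}\log^4N .
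$$
2. *Let $m\ge m_0$. There is $p\le d$ such that, for the linear kernel on the unit ball of $\mathbb R^p$, every protocol with cost at most $B_\star N^{-\eta}$ and output $f$ or $[f]$, $f\in H$, satisfies*
$$
\mathbb E\|\hat f-f_\rho\|_\rho^2\ge N^{-\frac{2\zeta}{2\zeta+\gamma}+\eta'} \tag{3}
$$
*for some admissible $\rho$ and some partition rule.*

For $n=0$ the cost is $B_\star=d^{\max\{1,\,2/(1+2\gamma)\}}$. The estimator itself has about $d$ coefficients. So for eigenvalue decay $i^{-1/\gamma}$ with $\gamma<1/2$, finding the estimator costs polynomially more than writing it down.

The three terms in $\kappa$ are three ways to handle the large eigenvalues:

- publish their covariance block;
- precondition with the $n$ random inputs;
- precondition after discounting inputs too rare to affect the risk.

By the theorem, the best of the three is optimal. Substituting $n=N^{1-\beta}$ in (2) recovers the boundary of (1).

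**Corollary 2.** *Let $\gamma<1/2$, $m\ge m_0$ and $n\asymp N^{1-\beta}$ with $0<\beta\le1$. For the protocols of Theorem 1, the optimal rate is attainable up to logarithms at cost $d^{1+\eta}$, for every $\eta>0$, if and only if*

$$
\beta\le\frac{2\zeta+\gamma-1}{2\zeta+\gamma}.
$$

If $2\zeta+\gamma\le1$, no positive $\beta$ qualifies. Communication is then cheap only when one machine has essentially enough random data to learn alone.

## 4 Distributed Learning with Random Partitions

Now let every machine hold $n=N/m$ independent examples, as in Lin and Cevher (2018). The upper bound of Theorem 1 still applies. The next lower bound places no restriction on the output.

**Theorem 2.** *For every $\eta>0$ there is $\eta'>0$ such that the following holds for all large $N=mn$ and some $p\le d$. For the linear kernel on the unit ball of $\mathbb R^p$, every protocol with cost at most $B_\star N^{-\eta}/m^2$ and any measurable output satisfies (3) for some admissible $\rho$.*

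Take $m\asymp N^\beta$ with $\beta>0$ small. Then $\kappa=1$ if $2\zeta+\gamma>1$, and $\kappa=m^{1/\gamma}$ if $2\zeta+\gamma<1$. This gives a dichotomy.

**Corollary 3.** *Let $\gamma<1/6$ and $m\asymp N^\beta$, with $\beta>0$ sufficiently small, and let $\eta>0$. If $2\zeta+\gamma>1$, cost $dN^\eta$ suffices for the optimal rate up to logarithms. If $2\zeta+\gamma<1$, cost $d\,m^{1/(2\gamma)-3}N^{-\eta}$ does not.*

## 5 Discussion

Table 1 compares costs, omitting subpolynomial factors. Its first two rows apply standard solvers to about $d$ random features.

| Method or bound | Partition | Bits per machine |
|---|---|---|
| Exchange covariance matrices | arbitrary | $d^2$ |
| Accelerated gradient method | arbitrary | $d^{1+1/(2\gamma)}$ |
| **Theorem 1, both bounds** | arbitrary | $d^{\max\{1,\,2/(1+2\gamma)\}}$ |
| **Theorem 1, both bounds** | $n$ random, rest arbitrary | $B_\star$ |
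| **Theorems 1 and 2** | random | between $B_\star/m^2$ and $B_\star$ |

*Table 1: Communication needed for the optimal rate.*

We first review statistical results. Shang and Cheng (2017) and Liu et al. (2018) bound the number of machines for averaged smoothing splines and kernel ridge regression. Lin et al. (2020) add rounds of communication to the latter. These results concern specific algorithms. Zhu and Lafferty (2018) and Szabó and van Zanten (2020) obtain minimax rates under bit constraints in models with a known basis. The extra factor in (2) comes from the unknown covariance, which is absent there.

We next review least squares. Vempala et al. (2020) and Ghadiri et al. (2024) study its communication complexity in terms of dimension and precision. Arjevani and Shamir (2015) bound the number of rounds for a structured class of methods, and Braverman et al. (2020) bound the number of matrix–vector queries. Dagan et al. (2019) and Sharan et al. (2019) prove memory lower bounds for one-pass algorithms. We know of no earlier published result that gives the exponent (2) for unrestricted interaction.

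Several ingredients of the proofs are borrowed. The algorithm combines random features (Rudi and Rosasco, 2017), preconditioning by local data (Shamir et al., 2014) and multilevel iteration (Axelsson and Vassilevski, 1989; Dereziński et al., 2025). Its weights adapt a contraction argument of Cohen and Peng (2015). The lower bound follows the generalized discrepancy method (see Sherstov, 2011), which Sun and Wang (2012) applied to singularity over finite fields. Identity (9) below is a Gaussian form of the color-flavor transformation (Zirnbauer, 1996; see also Fyodorov and Khoruzhenko, 2007).

Some questions remain open.

- The lower bound of Theorem 1 uses the form of the output, since a lookup table would fit its hard instance. Theorem 2 removes this restriction but leaves a gap of $m^2$.
- We do not treat $\zeta>1/2$, or the lower bound of Theorem 1 for $m<m_0$.
- Algorithm 1 may use polynomially many rounds, and we have not optimized their number.

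## 6 Proofs for the Upper Bound

### 6.1 Notations

Constants may depend on $\zeta,\gamma,\ell$, and $N$ is large. Let $\|\cdot\|_N$ be the empirical $L^2$ norm. Put $\mathbf y=(y_i)_i/\sqrt N$, $\mathbf f=(f_\rho(x_i))_i/\sqrt N$ and $\Omega=\operatorname{diag}(\omega_i)$. Let $\Phi_j$ have rows $\varphi_j(x_i)^\top/\sqrt N$, and let $\Phi=[\Phi_0,\dots,\Phi_\ell]$. Then

$$
w=A^{-1}\Phi^\top\Omega\mathbf y,\qquad A=I+\Phi^\top\Omega\Phi .
$$

Let $A_j$ be the leading block of $A$ for levels $0,\dots,j$, and $S_j$ the Schur complement of $A_{j-1}$ in $A_j$.

Let $\mathbf K$ and $\mathbf K'$ be the Gram matrices of the vectors $K_{x_i}/\sqrt N$ and $\Pi K_{x_i}/\sqrt N$. Their difference is positive semidefinite with trace at most $\lambda$. Since $\kappa\lambda\le\lambda^{1/(1+2\gamma)}$, we have $N^c\le p_j\lesssim d$ for some $c>0$.

### 6.2 Error Decomposition

For a $p$-dimensional space $V$ of functions chosen independently of the sample,

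$$
\mathbb E\sup_{f\in V}\big(\|[f]-f_\rho\|_\rho-2\|[f]-f_\rho\|_N\big)_+^2\lesssim \frac{p\log N}N
$$

(Györfi et al., 2002, proof of Theorem 11.3). Let $\mathcal I=\{i:\omega_i<e^{-3}\}$. For any event $\mathcal G$ with $\mathbb P(\mathcal G^c)\lesssim1/N$, it follows that

$$
\mathbb E\|\hat f-f_\rho\|_\rho^2\lesssim \mathbb E\,\mathbf 1_{\mathcal G}\|\Omega^{1/2}(\Phi\hat w-\mathbf f)\|^2+\frac{\mathbb E\,\mathbf 1_{\mathcal G}|\mathcal I|}{N}+\frac{d\log N}N. \tag{4}
$$

### 6.3 Estimating the Features and Weights

**Lemma 1.** *With probability at least $1-1/N$, for all $j$,*

$$
\tfrac12(I+\mathbf K'/\mu_j)\preceq I+\Phi_j\Phi_j^\top\preceq\tfrac32(I+\mathbf K'/\mu_j). \tag{5}
$$

*On this event, $I\preceq S_j\preceq4RI$ for $j\ge1$ and all weights in $[0,1]$.*

*Proof.* Fix $\mu=\mu_j$. Let $P$ project $H$ onto the eigenvectors of $\mathbb E\,K_x\otimes K_x$ with eigenvalue at least $\mu$. By Assumption 3, both $\operatorname{rank}P$ and $\mathbb E\|(I-P)K_x\|^2/\mu$ are at most $2\mu^{-\gamma}$.

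The map $G\mapsto\operatorname{tr}G(G+\mu)^{-1}$ is monotone and subadditive on positive operators. Hence $T=\mathbf K'(\mathbf K'+\mu)^{-1}$ satisfies

$$
\operatorname{tr}T\le 2\mu^{-\gamma}+\sum_i\min\Big\{1,\frac{\|(I-P)K_{x_i}\|^2}{N\mu}\Big\}.
$$

By Chernoff's bound this is at most $6\mu^{-\gamma}$, except with probability $\exp(-\mu^{-\gamma}/2)$.

Conjugating $I+\Phi_j\Phi_j^\top$ by $(I+\mathbf K'/\mu)^{-1/2}$ gives $I+\hat T-T$. Given the inputs, $\hat T$ is the empirical covariance of $p_j$ independent $N(0,T)$ vectors. Since $\|T\|\le1$, with probability $1-e^{-t}$ we have $\|\hat T-T\|\le C(\sqrt r+r)$, where $r=(\operatorname{tr}T+t)/p_j$ (Koltchinskii and Lounici, 2017). Taking $t=\mu^{-\gamma}$ and $C_0$ large proves (5).

Schur complements are monotone and $0\preceq\Omega\preceq I$, so

$$
I\preceq S_j\preceq I+\Phi_j^\top\Big(I+\sum_{i<j}\Phi_i\Phi_i^\top\Big)^{-1}\Phi_j .
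$$

By (5), $\Phi_j\Phi_j^\top\preceq3R(I+\Phi_{j-1}\Phi_{j-1}^\top)$, which gives the last claim. ∎

**Lemma 2.** *In case b, at cost $O(p_0\log^2N)$, the machines can obtain weights $\omega_i\in[0,1]$, and machine 1 a matrix $\hat C$ with $I\preceq\hat C\preceq(1+2/\mu_0)I$. These depend only on the inputs and the shared randomness. On an event $\mathcal G'$ of probability $1-O(1/N)$,*

$$
e^{-6}\hat C\preceq A_0\preceq e^6\hat C,
$$

*and $\mathbb E\,\mathbf 1_{\mathcal G'}|\mathcal I|\lesssim d\log^4N$.*

*Proof.* In case b, either $\kappa\ge1/(n\lambda)$ or $\kappa\ge(N/n)^{1/\gamma}$. Both imply that $n$ is at least a power of $N$. Put $\beta=n/\log^4N$. For $C\succ0$ and a distribution $Q$ on $X$, define

$$
v_C=\varphi_0^\top C^{-1}\varphi_0,\qquad
\omega_C=\mathbf 1\{\|\varphi_0\|^2\le2/\mu_0\}\,(1\wedge\beta/v_C)^{1-1/\log N},
$$

and $T_Q(C)=I+\mathbb E_Q[\omega_C\varphi_0\varphi_0^\top]$.

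Let $\operatorname{dist}(C,C')$ be the least $s$ with $e^{-s}C\preceq C'\preceq e^sC$. This metric is complete, and $T_Q$ contracts it by the factor $1-1/\log N$. Let $C_*$ be the fixed point for $Q=\rho_X$. Let $\hat C$ be the fixed point for the empirical distribution $Q_n$ of the first $n$ inputs.

We have $\omega_{C_*}v_{C_*}\le\beta(2/\mu_0)^{1/\log N}\lesssim\beta$. So $C_*^{-1/2}T_{Q_n}(C_*)C_*^{-1/2}$ is an average of $n$ independent positive matrices with mean $I$ and norm $O(\beta)$. By the matrix Chernoff bound (Tropp, 2012), it is within $1/\log N$ of $I$, except with probability $2p_0e^{-c\log^2N}$. The same holds for $Q_N$. Contraction then gives

$$
\operatorname{dist}(\hat C,C_*)\le\log N\cdot\operatorname{dist}(T_{Q_n}(C_*),C_*)\le2 .
$$

Machine 1 publishes $G\hat C^{-1/2}$ with $O(\log N)$ bits per entry, where $G$ is a shared Gaussian Johnson–Lindenstrauss matrix with $O(\log N)$ rows. With probability $1-1/N$, this yields every $v_{\hat C}(x_i)$ within a factor 2. Define $\omega_i$ by inserting that estimate into $\omega_{\hat C}(x_i)$. Then $\omega_i$ is within a factor $e^3$ of $\omega_{C_*}(x_i)$, so $\operatorname{dist}(A_0,\hat C)\le3+1+2$.

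On these events, $i\in\mathcal I$ implies $\omega_{C_*}(x_i)<1$. The indicator in $\omega_{C_*}(x_i)$ vanishes with probability at most $e^{-cp_0}$. Otherwise $\beta<v_{C_*}(x_i)\le2/\mu_0$, and then $\omega_{C_*}v_{C_*}\ge\beta$ at $x_i$.

If $\kappa\ge1/(n\lambda)$, this is impossible, because $2/\mu_0\le\beta$. If $\kappa\ge(N/n)^{1/\gamma}$, we use $\mathbb E_{\rho_X}[\omega_{C_*}v_{C_*}]=\operatorname{tr}(I-C_*^{-1})\le p_0$. The probability is then at most $p_0/\beta\lesssim(d/N)\log^4N$. ∎

Let $\mathcal G$ be the event of Lemma 1, intersected with $\mathcal G'$ in case b. It does not depend on the outputs $y_i$.

### 6.4 Estimating Communication

**Lemma 3.** *For every constant $c$, at cost $O(B_\star\sqrt R\log^{\ell+4}N)$ the machines can publish $\hat w$ such that $\|\hat w-w\|\le N^{-c}$ on $\mathcal G$.*

*Proof.* On $\mathcal G$, all matrices below have norm $N^{O(1)}$. Say that $G$ has *price* $b$ if, for every constant $c$, any public $v$ with $\|v\|\le N^c$ can be turned into a public vector within $N^{-c}$ of $Gv$ at cost $O(b)$. Prices add under sums and products. Every block of $A_j$ has price $p_j\log N$, because $A_j-I$ is a sum of local positive matrices and each machine can write its rounded product.

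Suppose that a symmetric $S$ has price $b$ and spectrum in $[1,k]$, where $2\le k\le N^{O(1)}$. With $T_i$ the Chebyshev polynomials,

$$
S^{-1}=\frac1{\sqrt k}\Big(I+2\sum_{i\ge1}\Big(\frac{\sqrt k-1}{\sqrt k+1}\Big)^iT_i(\tilde S)\Big),\qquad \tilde S=\frac{(k+1)I-2S}{k-1}.
$$

So $O(\sqrt k\log N)$ terms suffice. In the recurrence $v_{i+1}=2\tilde Sv_i-v_{i-1}$, an error is multiplied after $t$ steps by a Chebyshev polynomial of the second kind in $\tilde S$, whose norm is at most $t+1$. Hence $S^{-1}$ has price $b\sqrt k\log N$.

Let $b_j$ be a price for $A_j^{-1}$. In case a, the machines publish $A_0$ once to sufficient precision, at cost $O(p_0^2\log N)$. Here $p_0^2\lesssim d^{2/(1+2\gamma)}\le B_\star$. In case b, they invert $e^6\hat C^{-1/2}A_0\hat C^{-1/2}$ as above, with machine 1 applying $\hat C^{-1/2}$. Either way we may take $b_0=p_0\log^2N$.

Write $A_j=\begin{pmatrix}A_{j-1}&E\\E^\top&F\end{pmatrix}$. Then $S_j=F-E^\top A_{j-1}^{-1}E$ has price $b_{j-1}+p_j\log N$. Block elimination and Lemma 1 give

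$$
b_j\lesssim\sqrt R\log N\,(b_{j-1}+p_j\log N).
$$

Therefore $b_\ell\lesssim\sqrt R\,\log^{\ell+2}N\,\max_jp_jR^{(\ell-j)/2}$. Moreover,

$$
p_jR^{(\ell-j)/2}\lesssim d\,(\mu_j/\lambda)^{1/2-\gamma}\lesssim B_\star\log^2N .
$$

Publishing $\Phi^\top\Omega\mathbf y$ costs $O(d\log N)$. Numbers outside the expected range are truncated, so the cost bound also holds off $\mathcal G$. ∎

### 6.5 Deriving Total Errors

*Proof of Theorem 1, part 1.* Condition on the inputs and the shared randomness. The matrix $\Omega^{1/2}\Phi A^{-1}\Phi^\top\Omega$ has rank $O(d)$ and norm at most 1. So the variance part of $\mathbb E\|\Omega^{1/2}(\Phi w-\mathbf f)\|^2$ is $O(d/N)$.

On $\mathcal G$, (5) gives $I+\Phi\Phi^\top\succeq\frac14(I+\mathbf K/\lambda)$. The squared bias is therefore at most

$$
\min_v\|\Phi v-\mathbf f\|^2+\|v\|^2=\mathbf f^\top(I+\Phi\Phi^\top)^{-1}\mathbf f\le4\min_{f\in H}\big(\|f-f_\rho\|_N^2+\lambda\|f\|_H^2\big).
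$$

The expectation of the right side is at most $4\lambda\langle f_\rho,(\mathcal L+\lambda)^{-1}f_\rho\rangle_\rho\le4\lambda^{2\zeta}$. Insert these estimates and Lemmas 2 and 3 into (4). Since $R\le\lambda^{-1/\ell}$, a large $\ell$ gives the stated cost. ∎

## 7 Proofs for the Lower Bounds

We work in $\mathbb C^D\cong\mathbb R^{2D}$ with $D$ large. The law $CN(0,\Sigma)$ is the circular complex Gaussian with $\mathbb E zz^*=\Sigma$. A *standard* matrix has independent $CN(0,1)$ entries.

### 7.1 A Family of Covariances

Define the nodes

$$
t_0=e^{-D},\qquad t_h=\frac1{100D^2}+\sin^2\frac{(h-1)\pi}{2(D-1)},\quad1\le h\le D .
$$

For $0\le h\le D$, let $t_{-h}$ list all nodes except $t_h$. Let $\mathsf P_h$ be the law of $O\operatorname{diag}(t_{-h})O^*$ with $O$ Haar unitary. Thus the tiny eigenvalue $t_0$ is present exactly when $h\ge1$.

Let $c_1,\dots,c_D$ be the values at $t_0$ of the Lagrange basis polynomials for $t_1,\dots,t_D$. They sum to 1, and $c_h$ has sign $(-1)^{h-1}$. The polynomial $T_{D-1}(1-2(t-t_1))$ equals $(-1)^{h-1}$ at $t_h$, so

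$$
L:=\sum_h|c_h|=T_{D-1}\big(1+2(t_1-t_0)\big)\le\cosh(2D\sqrt{t_1})\le1.03 . \tag{6}
$$

Define the signed measure $\Psi=\mathsf P_0-\sum_{h\ge1}c_h\mathsf P_h$. Let $\mathcal D$ be the constant-coefficient differential operator on Hermitian matrices with $\mathcal De^{\operatorname{tr}\Sigma S}=\det(S)\,e^{\operatorname{tr}\Sigma S}$.

**Lemma 4.** *For every smooth function $F$ on positive definite matrices,*

$$
\Big|\int F\,d\Psi\Big|\le\frac{t_D}{t_0\,D!}\sup_\Sigma|\det\Sigma\cdot\mathcal DF(\Sigma)| .
$$

*Proof.* Put $\bar F(s)=\mathbb E_OF(O\operatorname{diag}(s)O^*)$ and $\Delta(s)=\prod_{i<j}(s_j-s_i)$. The radial part formula of Harish-Chandra (1957) states that

$$
\partial_{s_1}\cdots\partial_{s_D}(\Delta\bar F)=\Delta\,\overline{\mathcal DF}.
$$

Integrate over the box $\prod_i[t_{i-1},t_i]$. The only corners with distinct coordinates are the points $t_{-h}$. So the left side integrates to

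$$
\sum_{h=0}^D(-1)^h\Delta(t_{-h})\bar F(t_{-h})=\Delta(t_{-0})\int F\,d\Psi .
$$

On the box, $\Delta\ge0$ and $\prod_is_i\ge t_0\cdots t_{D-1}$. Integrating the Vandermonde determinant row by row gives $\int\Delta=\Delta(t_{-0})\prod_{i\ge1}(t_i-t_0)/D!$. The bound follows. ∎

**Lemma 5.** *Let $Z,U,V$ be independent standard matrices of the same size with $D$ rows. Let $\phi$ be bounded and measurable, and let $F(\Sigma)=\mathbb E\phi(\Sigma^{1/2}Z)$. Then*

$$
\det\Sigma\cdot\mathcal DF(\Sigma)=2^D\,\mathbb E\Big[\phi\Big(\Sigma^{1/2}\frac{U+V}{\sqrt2}\Big)\det(UV^*)\Big].
$$

*Proof.* Both sides integrate $\phi$ against a finite complex measure. So it suffices to take $\phi(Z)=\exp(2i\operatorname{Re}\operatorname{tr}\Xi^*Z)$. Then $F(\Sigma)=\exp(-\operatorname{tr}\Sigma\,\Xi\Xi^*)$, and the left side is $\det(-\Sigma\,\Xi\Xi^*)F(\Sigma)$.

For $u\sim CN(0,1)$ and a polynomial $P$, we have $\mathbb E[P(u)e^{au+c\bar u}]=P(c)e^{ac}$. Applied to the entries of $U$ and $\bar V$, this replaces $UV^*$ by $-\Sigma^{1/2}\Xi\Xi^*\Sigma^{1/2}/2$ and produces the factor $F(\Sigma)$. ∎

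### 7.2 Estimating Discrepancy

Write $\wedge G$ for the action of a matrix $G$ on the exterior algebra, and $\wedge^rG$ for its part of degree $r$. Its entries are the minors of $G$.

**Lemma 6.** *Let $W$ be block diagonal with $a$ independent blocks $UV^*$, where $U,V$ are independent standard $D\times k$ matrices. Let $1\le q\le k$ be an integer, and let $z\in\mathbb C$ satisfy $|z|^2=1/(4kD)$. For all unit vectors $\alpha,\beta$ of degree $r$,*

$$
\mathbb E\,|\langle\alpha,\wedge^r(I+zW)\beta\rangle|^{2q}\le2^{aq^2}.
$$

*Proof.* **Step 1: comparison with a Gaussian matrix.** Let $P$ be a linear combination of products of $q$ minors, possibly empty, of a $D\times D$ matrix. We claim that for a standard $D\times D$ matrix $\Gamma$,

$$
\mathbb E|P(UV^*)|^2\le\mathbb E|P(\sqrt{k+q}\,\Gamma)|^2. \tag{7}
$$

Homogeneous parts are orthogonal under both laws. So assume $P(G)=\operatorname{tr}(CG^{\otimes s})$, with $C$ commuting with the symmetric group $\mathfrak S_s$. By Pieri's rule, a tensor product of $q$ exterior powers involves only Young diagrams with at most $q$ columns. Hence the range of $C$ lies in the corresponding isotypic components of $(\mathbb C^D)^{\otimes s}$.

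Wick's formula gives $\mathbb E|P(\Gamma)|^2=s!\operatorname{tr}C^*C$ and

$$
\mathbb E|P(UV^*)|^2=s!\operatorname{tr}\big(C^*\,\mathbb E(VV^*)^{\otimes s}\,C\big),\qquad \mathbb E(VV^*)^{\otimes s}=\sum_{\pi\in\mathfrak S_s}k^{\operatorname{cycles}(\pi)}\pi .
$$

The last operator acts on the component of a diagram as the product of $k+j-i$ over its boxes, where $i$ is the row and $j$ the column (Jucys, 1974). This scalar lies in $[0,(k+q)^s]$, which proves (7).

Apply (7) to $\langle\alpha,\wedge^r(I+zW)\beta\rangle^q$, one block at a time. We may thus replace each block $zUV^*$ by $t\Gamma$, where $t^2=(k+q)|z|^2\le1/(2D)$.

**Step 2: duality.** First let $a=1$ and $G=I+t\Gamma$. The quantity $\langle\alpha,\wedge G\beta\rangle^q\langle\beta,\wedge G^*\alpha\rangle^q$ is a matrix coefficient, between fixed unit vectors, of

$$
\wedge\big((I_q\otimes G)\oplus(I_q\otimes G^*)\big). \tag{8}
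$$

For a standard $q\times q$ matrix $Y$, we claim that the expectation of (8) equals

$$
\mathbb E\,\wedge\!\left(\begin{pmatrix}I&tY\\-tY^*&I\end{pmatrix}\otimes I_D\right). \tag{9}
$$

Up to fixed signs, the minors of a matrix $M$ are the coefficients of $\exp(\sum M_{uv}\xi_u\tau_v)$ in anticommuting variables. Use primes for the second summand, with indices $e,f\le q$ and $i,j\le D$. Apart from the common factor due to the identity matrix, Gaussian integration gives, for (8) and (9) respectively,

$$
\exp\Big(t^2\sum\xi_{ei}\tau_{ej}\xi'_{fj}\tau'_{fi}\Big)\qquad\text{and}\qquad\exp\Big(-t^2\sum\xi_{ei}\tau'_{fi}\xi'_{fj}\tau_{ej}\Big).
$$

These agree, because exchanging $\tau_{ej}$ and $\tau'_{fi}$ changes the sign.

The $2q\times2q$ matrix in (9) is the identity plus a skew-Hermitian matrix, so its singular values are at least 1. The norm of (9) is therefore at most

$$
\mathbb E\det(I+t^2YY^*)^D\le\mathbb Ee^{t^2D\|Y\|_F^2}=(1-t^2D)^{-q^2}\le2^{q^2}.
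$$

For general $a$, use an independent $Y$ for each block. The bounds multiply. ∎

From now on $k=\lfloor D/10^6\rfloor$.

**Lemma 7.** *Let each of $m$ machines hold $k$ independent draws from each of $CN(0,\Sigma_1),\dots,CN(0,\Sigma_a)$, and further independent private data with a fixed law. Let $\phi\in[-1,1]$ be a function of the transcript of a protocol with at most $B$ bits in total, and let $F(\Sigma_1,\dots,\Sigma_a)=\mathbb E\phi$. If $1\le q\le k$ and $mq\le D$, then*

$$
\Big|\int F\,d\Psi^{\otimes a}\Big|\le2^{B/(2q)}e^{-aD}.
$$

*Proof.* Fix the shared randomness, and apply Lemmas 4 and 5 in each argument. The left side is at most

$$
\Big(\frac{2^Dt_D}{t_0D!}\Big)^a\sup_{\Sigma_1,\dots,\Sigma_a}\Big|\mathbb E\,\phi\det\sum_{s\le m}W_s\Big| .
$$

Here the $W_s$ are independent and distributed as in Lemma 6. Each transcript is an event $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_m$, where $\mathcal R_s$ and $W_s$ involve only the variables of machine $s$.

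For $|z|^2=1/(4kD)$, Hölder's inequality and Lemma 6 give

$$
\big\|\mathbb E[\mathbf 1_{\mathcal R_s}\wedge^r(I+zW_s)]\big\|\le\mathbb P(\mathcal R_s)^{1-1/(2q)}\,2^{aq/2}.
$$

Now $\det(I-G)=\sum_r(-1)^r\operatorname{tr}\wedge^rG$, the map $\wedge^r$ is multiplicative, and the machines are independent. Hence

$$
\Big|\mathbb E\,\mathbf 1_{\mathcal R}\det\Big(I-\prod_s(I+zW_s)\Big)\Big|\le2^{aD}\,2^{amq/2}\,\mathbb P(\mathcal R)^{1-1/(2q)}.
$$

The coefficient of $z^{aD}$ in this determinant is $\pm\det\sum_sW_s$. Cauchy's estimate extracts it with a factor $(4kD)^{aD/2}$. There are at most $2^B$ transcripts, so $\sum_{\mathcal R}\mathbb P(\mathcal R)^{1-1/(2q)}\le2^{B/(2q)}$. The remaining factor per block is

$$
\frac{t_D}{t_0D!}\,4^D(8kD)^{D/2}\le2\Big(8e^2\sqrt{2k/D}\Big)^D\le e^{-D}. \qquad ∎
$$

### 7.3 Estimating Classification Error

A *group* is generated as follows. Draw a uniform sign $\sigma$, and draw $h\ge1$ with probability $|c_h|/L$. Then draw $\Sigma^{\sigma}\sim\mathsf P_h$ and $\Sigma^{-\sigma}\sim\mathsf P_0$ independently. An example from the group is a pair $(x,y)$, where $y$ is a uniform sign and

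$$
x=(z^++yb,\ z^-+yb),\qquad z^\pm\sim CN(0,\Sigma^\pm),\qquad b=\frac{e_1}{1000\sqrt D}.
$$

The half of $x$ indexed by $\sigma$ nearly determines $y$. The other half nearly hides it.

**Proposition 1.** *There are absolute constants $c_0,D_0$ with the following property. Take $J$ independent groups, and $m\le D-D_0$ machines that each hold at most $k$ examples per group. Suppose that a protocol with $B\le c_0JD^2/m$ bits in total outputs classifiers $g_1,\dots,g_J$. Then their expected error on fresh examples, averaged over the groups, is at least $1/4$.*

*Proof.* Put $\chi=\sigma\operatorname{sign}c_h$. By (6), $\mathbb P(\chi\ne\sigma)=(L-1)/(2L)\le0.015$.

Add a machine that holds a fresh triple $(z^+,z^-,y)$ for each group $j$ and writes

$$
\hat\chi_j=y\,g_j(z^++yb,\ z^--yb).
$$

The argument of $g_j$ is an example with label $\sigma y$, except that the shift in the half $-\sigma$ is reversed. Under $\mathsf P_0$,

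$$
\operatorname{tr}\Sigma^{-1}\le100D^2+D^2\sum_{i\ge1}i^{-2}\le102D^2 .
$$

By Pinsker's inequality, the reversal changes the law by at most $\mathbb E\sqrt{2b^*\Sigma^{-1}b}\le0.015$ in average total variation. If $\mathrm{err}$ is the average error, we get

$$
\frac1J\sum_j\mathbb E\hat\chi_j\chi_j\ge0.94-2\,\mathrm{err}. \tag{10}
$$

The law of $(\Sigma^+,\Sigma^-)$, weighted by $\chi$, is $(\mathsf P_0\otimes\Psi-\Psi\otimes\mathsf P_0)/(2L)$. For a set $S$ of groups, expand the product of these measures and fix all covariances not integrated against $\Psi$. Lemma 7 with $q=\lfloor D/(10^6+m)\rfloor$ gives

$$
\Big|\mathbb E\prod_{j\in S}\hat\chi_j\chi_j\Big|\le1\wedge2^{\frac{B+J}{2q}}e^{-D|S|}\le2^{\frac{3(B+J)}{2qD}}e^{-3|S|},
$$

where we used $1\wedge u\le u^{3/D}$. Summing over $S$ with weights $10^{-|S|}$,

$$
\mathbb E\prod_j\Big(1+\frac{\hat\chi_j\chi_j}{10}\Big)\le2^{\frac{3(B+J)}{2qD}}\Big(1+\frac{e^{-3}}{10}\Big)^J .
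$$

Take logarithms, apply Jensen's inequality, and use $\log(1\pm0.1)\ge\pm0.1-0.01$. This yields

$$
\frac1J\sum_j\mathbb E\hat\chi_j\chi_j\le0.15+\frac{15(B+J)}{qDJ}\le0.35
$$

for suitable $c_0$ and $D_0$. Comparing with (10) completes the proof. ∎

### 7.4 Deriving the Lower Bounds

*Proof of Theorem 1, part 2, and of Theorem 2.* We may assume that $\eta$ is small. For Theorem 1 we place all data on $m'=m_0$ machines, so the other machines carry no information. For Theorem 2 put $m'=m$. In both cases these $m'$ machines write $B\lesssim B_\star N^{-\eta}/m'$ bits in total.

Put $\theta=\gamma\eta/8$, $\lambda'=\lambda N^\theta$ and $\epsilon=\lambda^{2\zeta}N^{\zeta\theta}$. We show that the worst-case expected excess risk is at least $\epsilon/100$, which gives (3).

**Case 1: $\gamma\ge1/2$ or $\sqrt\kappa\le m'N^{\eta/2}$.** Let $p=\lfloor\lambda'^{-\gamma}\rfloor$. Then $B\lesssim dN^{-\eta/2}=o(p)$. For signs $s_1,\dots,s_p$, the uniform distribution on the $p$ examples $(\sqrt{p\lambda'}\,e_i,\ \lambda'^{\zeta}s_i)$ is admissible.

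Given the shared randomness, there are at most $2^B$ outputs. For uniform signs, the expected best inner product with $2^B$ fixed sign vectors is at most $\sqrt{2pB\log2}=o(p)$. So the expected excess risk is at least $(1/2-o(1))\lambda'^{2\zeta}\ge\epsilon$.

**Case 2: $\gamma<1/2$ and $\sqrt\kappa>m'N^{\eta/2}$.** Since $\kappa>1$, (2) gives

$$
\sqrt\kappa\le d\kappa^{-\gamma},\qquad n\kappa\lambda\le1,\qquad n\lambda^{2\zeta}\le d\kappa^{-\gamma}.
$$

Choose

$$
\mu=\kappa\lambda N^{-\eta/4},\quad D=\lfloor\sqrt{\mu/\lambda'}\rfloor,\quad J=\Big\lfloor\frac{\mu^{-\gamma}}{4D}\Big\rfloor,\quad p=4JD,\quad\alpha=p\mu\vee4\epsilon .
$$

As $\mu^{-\gamma}=d\kappa^{-\gamma}N^{2\theta}$, we obtain $p\sim\mu^{-\gamma}\le d$, $\alpha\le1$ and

$$
D\ge m'N^{\eta/4},\qquad n\alpha=o(p),\qquad B=o(JD^2/m'). \tag{11}
$$

*The distribution.* Draw $J$ groups, and from each group draw $M\le N^3$ examples $(x_{j,i},y_{j,i})$, called *atoms*. Let $\iota_j$ embed $\mathbb C^{2D}$ as the $j$-th block of $\mathbb R^p$. Put

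$$
X_{j,i}=\varsigma\,\iota_jx_{j,i},\qquad\varsigma^2=\frac{p\mu}{20\alpha D},\qquad\nu=\sqrt{\epsilon/\alpha}\le\tfrac12 .
$$

Let $u_j$ be a unit eigenvector of $\Sigma_j^{\sigma_j}$ for $t_0$. Define a linear function $f$ on $\mathbb R^p$ by

$$
f(\varsigma\iota_jx)=\nu\operatorname{Re}\frac{u_j^*x^{\sigma_j}}{u_j^*b},\qquad x=(x^+,x^-).
$$

The variable $|u_j^*e_1|^2$ has density at most $D$. So with probability $1-o(1)$, all these variables exceed $N^{-C}$ for a suitable $C$, and their reciprocals sum to at most $JD\log^2N$. The second fact is Markov's inequality for the truncated means. Together with Gaussian tail bounds, this gives, with probability $1-o(1)$,

$$
\|x_{j,i}\|^2\le20D,\qquad|f(X_{j,i})-\nu y_{j,i}|\le\nu e^{-D/4},\qquad\|f\|_H^2\le\frac{\epsilon\log^3N}{\lambda'} \tag{12}
$$

for all atoms.

On this event, let $\rho$ produce $(0,0)$ with probability $1-\alpha$. Otherwise it produces a uniformly chosen $X_{j,i}$, with an output in $\{\pm1\}$ of mean $f(X_{j,i})$.

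This distribution is admissible. Its inputs have squared norm at most $p\mu/\alpha\le1$. Hence $\operatorname{tr}\mathcal L\le p\mu$ and $\operatorname{tr}\mathcal L^\gamma\le p\mu^\gamma\le1$, which implies Assumption 3. By Hölder's inequality,

$$
\|\mathcal L^{-\zeta}f\|_\rho^2\le\|f\|_\rho^{2-4\zeta}\|f\|_H^{4\zeta}\le2\epsilon\,(\log^3N/\lambda')^{2\zeta}\le1 .
$$

*From regression to classification.* Suppose that the protocol has expected excess risk below $\epsilon/100$ on every such instance. Let $g_j(x)$ be the sign of $\hat f(\varsigma\iota_jx)$. On a misclassified atom, $|\hat f-f|\ge\nu/2$. So the expected fraction of misclassified atoms is at most $0.04$.

Now replace the output means $f(X_{j,i})$ by $\nu y_{j,i}$, which the holder of an atom knows. By (12), the law of the sample changes by $o(1)$ in total variation. Replace any input outside the unit ball by $0$, so that the run is defined even when (12) fails. The expected fraction of misclassified atoms is then at most $0.04+o(1)$. We treat the indices of the drawn atoms as shared randomness.

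Among $n$ draws, the expected number from one group is $n\alpha/J=o(D)$. By Chernoff's bound, a machine with $n$ random examples has more than $k$ from some group with probability at most $Je^{-cD}$.

*Conclusion for Theorem 1.* Take $M=(m_0-1)k$, and assign $k$ atoms of each group to each of machines $2,\dots,m_0$. Reassign to machine 1 the atoms among the first $n$ draws. The partition rule sends each example to the holder of its atom, and sends $(0,0)$ to machine 1.

The classifiers $g_j$ are halfspaces in $\mathbb R^{4D}$. By the Vapnik–Chervonenkis inequality, the expected largest difference between their error on the atoms and on fresh examples is at most $C\sqrt{D/M}$ (Vershynin, 2018, Section 8.3). This is at most $0.1$ if $m_0$ is a large absolute constant. The average error is thus at most $0.14+o(1)$, contradicting Proposition 1 and (11).

*Conclusion for Theorem 2.* Take $M=N^3$. With probability $1-o(1)$, no atom is drawn twice and every machine has at most $k$ examples per group. The undrawn atoms are fresh examples and form a fraction $1-o(1)$ of all atoms. The average error is thus at most $0.04+o(1)$, again contradicting Proposition 1. ∎
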